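# Spurious minima of highly overcomplete sparse coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse coding fits $n$ bases to $m$ inputs in $\mathbb R^k$, usually by alternating between an $L_1$-regularized and an $L_2$-constrained least squares problem. Once $n\ge m$ the global optimum is trivial, because every input can have its own basis. In this paper, we show that local search can need far more bases, and we determine the worst-case number up to a $\log\log$ factor. Let $d=\min(k,m)$. For $d\ge19$ and every $n\le dm/(320\log_2 d)$, we construct inputs with a strict local minimum that is worse than the optimum by any prescribed factor. Exact alternating optimization started near this minimum stays near it, even if the inputs are slightly perturbed. Conversely, as $d\to\infty$, $(1+o(1))\,dm\ln\ln d/\ln d$ bases suffice, for all inputs, to give a non-increasing path from every point to a global optimum. This improves the sufficient condition $n>km$ from the general theory of matrix factorization.

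## 1 Introduction

Sparse coding describes each input by a few elements of a learned, often overcomplete, set of bases [1]. Lee, Battle, Raina and Ng [2] made large basis sets practical by giving fast solvers for its two convex subproblems: feature-sign search for the coefficients and a Lagrange dual method for the bases. The joint problem is not convex, however, and faster solvers do not help at a poor local minimum. A natural remedy is to use the saved time to learn more bases, and extra bases are observed to improve recovery [3].

How many bases does this remedy need? Bach, Mairal and Ponce [4] observed that $m$ bases give a closed-form global optimum, and cautioned that local minima may persist in very large factorizations. Haeffele and Vidal [5] proved, for a general class of factorizations, that $n>km$ gives a non-increasing path from every point to a global optimum. Other landscape results assume a generative model, and either concern a neighborhood of the true bases [6] or use a different objective [7]. To our knowledge, the range between $m$ and $km$ has remained open for the objective of [2].

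In this paper, we show that neither end of this range is the answer. Let $n^*(k,m)$ be the largest number of bases for which some inputs have a *spurious valley*, that is, a component of a sublevel set that contains no global optimum. With $d=\min(k,m)\to\infty$, we prove that

$$\left\lfloor\frac{dm}{320\log_2 d}\right\rfloor\ \le\ n^*(k,m)\ \le\ (1+o(1))\,\frac{dm\,\ln\ln d}{\ln d}.$$

The lower bound is an explicit construction in which inputs are the edges of a network and bases are its cycles. The upper bound uses a random sample of the inputs to find a descent direction. We then apply the construction to alternating optimization, where it gives traps that do not depend on which exact solvers are used.

## 2 Preliminaries

Let $X\in\mathbb R^{k\times m}$ have the inputs $x_i$ as columns, and let $B\in\mathbb R^{k\times n}$ have the bases $b_j$ as columns. Write $s_j\in\mathbb R^m$ for the $j$-th *row* of the coefficient matrix $S\in\mathbb R^{n\times m}$, so that $BS=\sum_jb_js_j^\top$. We study the problem

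$$\text{minimize}\quad F(B,S)=\tfrac12\|X-BS\|^2+\|S\|_1\qquad\text{subject to}\quad\|b_j\|\le1,\ \ j=1,\dots,n.\tag{1}$$

Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_1$ is the entrywise $L_1$ norm. Problem (3) of [2], with the $L_1$ penalty and positive parameters $\sigma,\beta,c$, reduces to (1) on dividing $X$, $B$ and $S$ by $\sigma^2\beta/\sqrt c$, $\sqrt c$ and $\sigma^2\beta/c$, respectively.

Problem (1) has flat local minima for every $n$, such as $B=0$, $S=0$, which can be left by moving an unused basis at no cost. We therefore work with spurious valleys, a notion adapted from [8]. Precisely, a spurious valley is a connected component of a set $\{(B,S)\text{ feasible}:F(B,S)\le t\}$ that contains no global minimizer. These sublevel sets are compact and semialgebraic, so they have finitely many components. A strict local minimizer that is not global forms a spurious valley by itself.

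Throughout, $d=\min(k,m)$, and $R=X-BS$ is the residual matrix, with columns $r_i$. We write $I_j$ for the support of $s_j$, which is the set of inputs that *use* basis $j$, and we set $\lambda_j=\|s_j\|_1$. For a unit vector $b_j$, let $P_j$ be the orthogonal projection onto $b_j^\perp$.

**Lemma 2.1.** *Every local minimizer of (1) satisfies*

$$|\langle b_j,r_i\rangle|\le1\ \text{ for all }i,j,\qquad\langle b_j,r_i\rangle=\operatorname{sign}(S_{ji})\ \text{ for }i\in I_j.\tag{2}$$

*For every $j$ with $s_j\ne0$, it also satisfies*

$$\|b_j\|=1,\qquad Rs_j=\lambda_jb_j.\tag{3}$$

*Proof.* Conditions (2) express optimality in $S$. Optimality in $b_j$ gives $Rs_j=\lambda b_j$ for some $\lambda\ge0$ with $\lambda(1-\|b_j\|)=0$. Taking the inner product with $b_j$ and using (2) gives $\lambda\|b_j\|^2=\|s_j\|_1>0$, which implies (3). $\square$

Thus the $\lambda_j$ are the Lagrange dual variables of [2]. To compare nearby points, we use the scale-free objective of [4, 5],

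$$G(B,S)=\tfrac12\|X-BS\|^2+\sum_j\|b_j\|\,\|s_j\|_1 .$$

It is unchanged when $(b_j,s_j)$ is replaced by $(ab_j,s_j/a)$ with $a>0$. At feasible points, $F-G=\sum_j(1-\|b_j\|)\|s_j\|_1\ge0$.

**Lemma 2.2.** *Suppose that (2) and (3) hold for all $j$. Let $t_j$ be supported on $I_j$, with $\langle\operatorname{sign}(s_j),t_j\rangle=0$ and $\operatorname{sign}(s_j+t_j)=\operatorname{sign}(s_j)$. Let $y_j$ vanish on $I_j$. Let $T,Y$ have rows $t_j,y_j$, let $W\in\mathbb R^{k\times n}$ have columns $w_j$, and put $\Delta=W(S+T+Y)-BS$. Then*

$$\begin{aligned}G(W,S+T+Y)-F(B,S)=\tfrac12\|\Delta\|^2&+\sum_j\Big[\lambda_j\big(\|w_j\|-\langle w_j,b_j\rangle\big)-\langle P_jw_j,Rt_j\rangle\Big]\\&+\sum_j\Big[\|w_j\|\,\|y_j\|_1-\langle w_j,Ry_j\rangle\Big].\end{aligned}\tag{4}$$

*Proof.* The squared error term changes by $\frac12\|\Delta\|^2-\langle R,\Delta\rangle$. By (3),

$$\langle R,\Delta\rangle=\sum_j\big[\lambda_j\langle w_j,b_j\rangle+\langle w_j,Rt_j\rangle+\langle w_j,Ry_j\rangle-\lambda_j\big].$$

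The penalty changes by $\sum_j[\|w_j\|(\lambda_j+\|y_j\|_1)-\lambda_j]$. Finally, (2) gives $\langle b_j,Rt_j\rangle=0$, so $\langle w_j,Rt_j\rangle=\langle P_jw_j,Rt_j\rangle$. $\square$

## 3 Strict local minima: The private-edge construction

The term of (4) that can produce descent is $-\langle P_jw_j,Rt_j\rangle$, which requires a basis and its coefficients to move together. We will arrange that no movement of the bases can hide the reconstruction error caused by $T$. Suppose that each $s_j$ is a circulation in a directed graph whose edges are the inputs. Then $WS$ conserves flow at every vertex, whatever $W$ is. An uneven change of coefficients along a cycle violates conservation. If the bases passing through each vertex are linearly independent, these violations cannot cancel.

Define a *cycle system* to be a loopless directed multigraph with a distinguished vertex $o$, together with a family $\mathcal C$ of simple directed cycles of a common length $q\ge2$, that has the following property.

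> For every vertex $v\ne o$, each cycle of $\mathcal C$ through $v$ has a *private edge*: an edge that lies on no other cycle of $\mathcal C$ through $v$.

The private edge may depend on $v$ and may be far from $v$. Construction 1 turns a cycle system into a sparse coding problem. As in lower bounds for low-rank semidefinite programming [9], it chooses the local minimum and its optimality certificate first, and the data last.

---

**Construction 1** Inputs from a cycle system

---

Given a cycle system with $N$ edges, take integers $K\ge1$, $k\ge N+3$, $m\ge KN+1$ and $1\le n\le K|\mathcal C|$, and a real number $M\ge0$.

1. Choose distinct coordinate vectors $\chi_*$ and $\chi_e$ (one per edge $e$) in $\mathbb R^k$. In the nonnegative quadrant of two further coordinates, choose distinct unit vectors $f_1,\dots,f_K$.
2. Index $KN$ of the inputs by pairs $(c,e)$ with $1\le c\le K$, and one further input by $*$. Set
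$$r_{(c,e)}=\frac{f_c+\sqrt q\,\chi_e}{\sqrt2},\qquad r_*=M\chi_*,$$
and set $r_i=0$ for any remaining inputs.
3. Index the bases by any $n$ distinct pairs $j=(c,C)$ with $1\le c\le K$ and $C\in\mathcal C$. Set
$$b_j=\frac{f_c+q^{-1/2}\sum_{e\in C}\chi_e}{\sqrt2},\qquad I_j=\{(c,e):e\in C\}.$$
4. Let $\mu=256Nq^3$. Set $S_{ji}=\mu$ for $i\in I_j$ and $S_{ji}=0$ otherwise. Return $X=BS+R$.

---

**Lemma 3.1.** *The pair $(B,S)$ of Construction 1 is a strict local minimizer of (1). Moreover, $F(B,S)/\min F\to\infty$ as $M\to\infty$.*

*Proof.* We have $\|b_j\|=1$, $\lambda_j=\mu q$ and $Rs_j=\mu q\,b_j$. Also,

$$\langle b_{(c,C)},r_{(c',e)}\rangle=\tfrac12\big(\langle f_c,f_{c'}\rangle+\mathbf 1[e\in C]\big),$$

and all other residuals are orthogonal to the bases. Hence (2) and (3) hold, and there is an $\eta>0$ with $|\langle b_j,r_i\rangle|\le1-\eta$ whenever $i\notin I_j$.

Let $(B',S')$ be feasible and close to $(B,S)$. Put $a_j=(\mu q)^{-1}\sum_{i\in I_j}S'_{ji}$, and write

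$$w_j=a_jb'_j,\qquad s'_j/a_j=s_j+t_j+y_j,$$

where $t_j$ is supported on $I_j$ and $y_j$ vanishes on $I_j$. The entries of $t_j$ sum to zero. As $(B',S')\to(B,S)$, we have $a_j\to1$, $W\to B$ and $T,Y\to0$. Since $F(B',S')\ge G(W,S+T+Y)$, it suffices to bound the three parts of (4) in a sufficiently small neighborhood. Let $U$ have columns $u_j=P_jw_j$.

*The last sum.* For $i\notin I_j$ we have $\|w_j\|-|\langle w_j,r_i\rangle|\ge\eta/2$. So this sum is at least $\frac\eta2\|Y\|_1$.

*The middle sum.* We have $\|w_j\|-\langle w_j,b_j\rangle=\|u_j\|^2/(\|w_j\|+\langle w_j,b_j\rangle)\ge\|u_j\|^2/4$. Since $t_j$ sums to zero, $\|Rt_j\|=\sqrt{q/2}\,\|t_j\|$. So this sum is at least

$$\sum_j\Big[\frac{\mu q}4\|u_j\|^2-\sqrt{q/2}\,\|u_j\|\|t_j\|\Big]\ \ge\ \frac{\mu q}8\|U\|^2-\frac1\mu\|T\|^2.$$

*The term $\frac12\|\Delta\|^2$.* For each $c$ and each vertex $v\ne o$, let $D_{c,v}\in\mathbb R^m$ equal $+1$ at $(c,e)$ if $e$ enters $v$, equal $-1$ there if $e$ leaves $v$, and vanish elsewhere. Let $D$ have these columns. Then $SD=0$, so $\Delta D=W(T+Y)D$. Apart from zero rows, $D$ is block diagonal with at most $2N$ nonzero entries per block. Its operator norm is therefore at most $\sqrt{2N}$.

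Column $(c,v)$ of $BTD$ is $\sum_j\langle t_j,D_{c,v}\rangle b_j$, and only bases $j=(c,C)$ with $C$ passing through $v$ contribute. Reading this column at the coordinates of their private edges gives

$$\|BTD_{c,v}\|^2\ge\frac1{2q}\sum_j\langle t_j,D_{c,v}\rangle^2.$$

Fix $j=(c,C)$. As $v$ runs over the vertices of $C$ other than $o$, the numbers $\langle t_j,D_{c,v}\rangle$ are the differences of consecutive entries of $t_j$ around $C$, with at most one omitted. Because $t_j$ sums to zero, each of its entries is bounded in absolute value by the sum of the absolute values of these differences. Hence $\|t_j\|^2\le q^2\sum_v\langle t_j,D_{c,v}\rangle^2$, and so $\|BTD\|^2\ge\|T\|^2/(2q^3)$. It follows that

$$\|\Delta\|\ \ge\ \frac{\|\Delta D\|}{\sqrt{2N}}\ \ge\ \frac{8}{\sqrt\mu}\|T\|-\|W-B\|\|T\|-\|W\|\|Y\|.$$

When $\|W-B\|\le4/\sqrt\mu$, this gives $4\|T\|/\sqrt\mu\le\|\Delta\|+\|W\|\|Y\|$. Squaring,

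$$\tfrac14\|\Delta\|^2\ge\frac2\mu\|T\|^2-\tfrac14\|W\|^2\|Y\|^2.$$

For small $Y$ we have $\|W\|^2\|Y\|^2\le\eta\|Y\|_1$. Adding the three bounds yields

$$F(B',S')-F(B,S)\ \ge\ \tfrac14\|\Delta\|^2+\frac1\mu\|T\|^2+\frac{\mu q}8\|U\|^2+\frac\eta4\|Y\|_1+\sum_j(1-\|b'_j\|)\|s'_j\|_1.$$

If $F(B',S')\le F(B,S)$, every term on the right vanishes. Then $B'=B$, $s'_j=a_js_j$, and $\sum_j(a_j-1)b_js_j^\top=0$. Every edge $e$ has an endpoint other than $o$, and the private edges at that endpoint show that the bases used by input $(c,e)$ are linearly independent. Hence all $a_j=1$, and $(B,S)$ is a strict local minimizer.

Finally, $F(B,S)\ge M^2/2$. Using the single basis $\chi_*$ to represent input $*$, with all other coefficients zero, costs $M+\frac12\sum_{i\ne*}\|x_i\|^2$. The last sum does not depend on $M$, so the ratio tends to infinity. $\square$

It remains to find a cycle system with many cycles and few edges. We use two butterfly networks in series. Routing through an intermediate address is an idea of Valiant and Brebner [10]; here the intermediate address is the sum of the source and the destination.

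**Lemma 3.2.** *For all integers $L\ge1$ and $a\ge2$, there is a cycle system with*

$$N=4La^{L+1},\qquad q=2L+2,\qquad|\mathcal C|=La^{2L+1}=Na^L/4.$$

*Proof.* The vertices are $o$ and the pairs $(\ell,v)$ with $0\le\ell\le2L$ and $v\in\mathbb Z_a^L$. For each $v$, add $La$ parallel edges from $o$ to $(0,v)$ and $La$ parallel edges from $(2L,v)$ to $o$. Label each of these bundles by $1,\dots,La$. Add an edge from $(\ell-1,v)$ to $(\ell,v')$ whenever $v$ and $v'$ agree outside coordinate $\ell$ (for $\ell\le L$) or outside coordinate $\ell-L$ (for $\ell>L$). This gives $2La^{L+1}+2La^{L+1}$ edges.

For a word $\xi\in\mathbb Z_a^L$, let $\xi_{\le\ell}$ keep the first $\ell$ coordinates and set the others to zero, and let $\xi_{>\ell}=\xi-\xi_{\le\ell}$. Define one cycle for every pair of words $\xi,\zeta$ and every label $\tau$. It leaves $o$ by edge $\tau$ to $(0,\xi)$, visits

$$(\ell,\ \xi+\zeta_{\le\ell})\quad\text{for }\ell=1,\dots,L,\qquad\text{then}\qquad(L+\ell,\ \zeta+\xi_{>\ell})\quad\text{for }\ell=1,\dots,L,$$

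and returns from $(2L,\zeta)$ to $o$ by edge $\tau$.

Consider the cycles through $(\ell,v)$ with $\ell\le L$. The last edge of such a cycle determines $\zeta$ and $\tau$, and then $\xi=v-\zeta_{\le\ell}$. So the last edge is private. For cycles through $(L+\ell,v)$, the first edge determines $\xi$ and $\tau$, and then $\zeta=v-\xi_{>\ell}$. So the first edge is private. $\square$

**Theorem 3.3.** *Let $d=\min(k,m)\ge19$, let $1\le n\le dm/(320\log_2d)$, and let $\rho>1$. There is a nonnegative $X\in\mathbb R^{k\times m}$ for which (1) has a strict local minimizer $(B,S)$ with $F(B,S)>\rho\min F$.*

*Proof.* Apply Lemma 3.2 with $a=2$ and the largest $L$ such that $N=8L2^L\le d-3$. Increasing $L$ by one multiplies $N$ by at most $4$, so $N\ge(d-3)/4\ge d/5$. Also $L\le\log_2d$. Take $K=\lfloor(m-1)/N\rfloor\ge1$, so that $2KN\ge(K+1)N\ge m$. Then

$$K|\mathcal C|=KN\cdot\frac N{32L}\ge\frac{dm}{320\log_2d}.$$

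Now apply Lemma 3.1 with $M$ sufficiently large. $\square$

## 4 Removing spurious valleys using sampled inputs

In this section, we show that the logarithm in Theorem 3.3 is necessary, up to a factor of $\ln\ln d$. We first reduce to local minima with at most $dm$ nonzero coefficients. We then show that such a minimum cannot have many bases that are each used by few inputs.

Call a local minimizer *reduced* if every basis is used and the bases used by each input are linearly independent. The following lemma combines Carathéodory's argument with the zero-column criterion of [5].

**Lemma 4.1.** *Every spurious valley contains a reduced local minimizer. At any reduced local minimizer, the bases span a space of dimension at most $d$, and $\sum_j|I_j|\le dm$.*

*Proof.* The valley is compact and has positive distance from the other components of its sublevel set. So every minimizer of $F$ over the valley is a local minimizer of (1). Among these minimizers, choose $(B,S)$ with the fewest nonzero coefficients.

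Suppose that $Bv=0$ for a nonzero $v$ supported on the bases used by input $i$. By (2), $\sum_j\operatorname{sign}(S_{ji})v_j=\langle r_i,Bv\rangle=0$. Moving column $i$ of $S$ in direction $v$ therefore keeps $F$ constant until a coefficient vanishes. This contradicts the choice of $(B,S)$.

Suppose that $s_j=0$. Moving $b_j$ anywhere in the unit ball gives another minimizer over the valley, so (2) forces $\|r_i\|\le1$ for all $i$. Every feasible $(B',S')$ then satisfies

$$F(B',S')\ge\langle R,X-B'S'\rangle-\tfrac12\|R\|^2+\|S'\|_1\ge\langle R,X\rangle-\tfrac12\|R\|^2=F(B,S),$$

where the equality uses $\langle R,BS\rangle=\|S\|_1$. This is impossible in a spurious valley. Hence $(B,S)$ is reduced.

At any reduced local minimizer, (3) puts all bases in the column space of $R$, which has dimension at most $d$. So each input uses at most $d$ bases. $\square$

For the next three lemmas, fix a reduced local minimizer and put $z_j=s_j/\sqrt{\lambda_j}$. We use its second-order optimality in the following form.

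**Lemma 4.2.** *Let $t_j\in\mathbb R^m$ be supported on $I_j$, let $v_j\in\mathbb R^k$, and put $g_j=P_jRt_j/\sqrt{\lambda_j}$. If $\sum_j\big[b_jt_j^\top+(g_j+v_j)z_j^\top\big]=0$, then*

$$\sum_j\|P_jv_j\|^2\ge\sum_j\|g_j\|^2.$$

*Proof.* Since $P_jRz_j=0$, replacing $(t_j,v_j)$ by $(t_j-\tau z_j,v_j+\tau b_j)$ changes neither the hypothesis nor the conclusion. So we may assume that $\langle\operatorname{sign}(s_j),t_j\rangle=0$. Put $w_j=b_j+\epsilon(g_j+v_j)/\sqrt{\lambda_j}$. The feasible point with bases $w_j/\|w_j\|$ and rows $\|w_j\|(s_j+\epsilon t_j)$ has objective $G(W,S+\epsilon T)$ and tends to $(B,S)$ as $\epsilon\to0$. The hypothesis gives $\Delta=O(\epsilon^2)$. By (4), the change in the objective is

$$\epsilon^2\sum_j\Big[\tfrac12\|g_j+P_jv_j\|^2-\langle g_j+P_jv_j,g_j\rangle\Big]+O(\epsilon^3)=\frac{\epsilon^2}2\sum_j\big[\|P_jv_j\|^2-\|g_j\|^2\big]+O(\epsilon^3).$$

This must be nonnegative for all small $\epsilon$. $\square$

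Fix an integer $q\ge1$, and let $\mathcal S=\{j:|I_j|\le q\}$. Number the bases so that $\lambda_1\le\dots\le\lambda_n$, and let $h(j)$ be an input $i$ that maximizes $|S_{ji}|$. Given a set $A$ of inputs, call $l\in\mathcal S$ a *partner* of $j\in\mathcal S$ if

$$l>j,\qquad h(l)=h(j),\qquad I_l\subseteq I_j\cup A.$$

Call $j$ *rich* if it has at least $64q^3$ partners. The partners of a rich basis can compensate cheaply for a change in its coefficients, leaving an error only on $A$.

**Lemma 4.3.** *For every $A$, at most $16m+\frac43d|A|$ bases are rich.*

*Proof.* Let $Z\in\mathbb R^{m\times n}$ have columns $z_j$, and let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the row space of $Z$. Then $z_j=\sum_l\Pi_{lj}z_l$, $\sum_l\Pi_{lj}^2=\Pi_{jj}$, and $\operatorname{trace}\Pi\le m$. So at most $16m$ indices have $\Pi_{jj}>1/16$. Let $J$ be the set of rich $j$ with $\Pi_{jj}\le1/16$. It suffices to show that $|J|\le\frac43d|A|$.

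*One partner.* Fix $j\in J$ and a partner $l$. Input $h(j)$ uses both bases, so they are linearly independent. With $\gamma_l=\langle b_j,b_l\rangle$, we have

$$\omega_l:=\sqrt{1-\gamma_l^2}=\|P_jb_l\|=\|P_lb_j\|>0.$$

Let $\hat z_l$ agree with $z_l$ on $I_j$ and vanish elsewhere. It retains a largest entry of $z_l$, so $\|\hat z_l\|_1\ge\sqrt{\lambda_l}/q\ge\sqrt{\lambda_j}/q$. By (2), $\langle b_l,R\hat z_l\rangle=\|\hat z_l\|_1$ and $|\langle b_j,R\hat z_l\rangle|\le\|\hat z_l\|_1$. Therefore

$$\omega_l\|P_jR\hat z_l\|\ \ge\ \langle b_l-\gamma_lb_j,R\hat z_l\rangle\ \ge\ (1-|\gamma_l|)\|\hat z_l\|_1\ \ge\ \tfrac12\omega_l^2\|\hat z_l\|_1.$$

Thus the vector $c_l=P_jR\hat z_l/(\omega_l\sqrt{\lambda_j})$ has norm at least $1/(2q)$.

*All partners of one basis.* The matrix whose columns are these $c_l$ has rank at most $|I_j|\le q$ and squared Frobenius norm at least $16q$. Its operator norm is therefore at least $4$. Choose weights $\alpha_l$ with $\|\alpha\|\le1/4$ and $\|\sum_l\alpha_lc_l\|=1$, and define

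$$t_j=\sum_l\frac{\alpha_l}{\omega_l}\hat z_l,\qquad g_j=\frac{P_jRt_j}{\sqrt{\lambda_j}}=\sum_l\alpha_lc_l,\qquad v^{(j)}_l=-\Pi_{lj}\,g_j-\frac{\alpha_l}{\omega_l}b_j\quad(1\le l\le n).$$

The last term is omitted when $l$ is not a partner of $j$. Then $\|g_j\|=1$, and the triangle inequality gives

$$\Big(\sum_l\|P_lv_l^{(j)}\|^2\Big)^{1/2}\le\sqrt{\Pi_{jj}}+\|\alpha\|\le\tfrac12.\tag{5}$$

The remaining reconstruction error is

$$H_j:=b_jt_j^\top+g_jz_j^\top+\sum_lv_l^{(j)}z_l^\top=b_j\sum_l\frac{\alpha_l}{\omega_l}(\hat z_l-z_l)^\top.$$

Its columns lie in the span of the bases and vanish outside $A$. So all the $H_j$ lie in one space of dimension at most $d|A|$.

*All bases in $J$.* The space $\mathcal K=\{\xi\in\mathbb R^J:\sum_j\xi_jH_j=0\}$ has dimension at least $|J|-d|A|$. Consider the positive semidefinite quadratic form

$$Q(\xi)=\sum_l\Big\|P_l\sum_{j\in J}\xi_jv_l^{(j)}\Big\|^2.$$

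By (5), its trace is at most $|J|/4$. For $\xi\in\mathcal K$, apply Lemma 4.2 to the vectors $\xi_jt_j$ (zero for $j\notin J$) and $v_l=\sum_j\xi_jv_l^{(j)}$. This gives $Q(\xi)\ge\|\xi\|^2$ on $\mathcal K$, so the trace is at least $\dim\mathcal K$. Hence $|J|-d|A|\le|J|/4$, as required. $\square$

We now choose $A$ at random. This step adapts the sampling argument of Katz and Trevisan for locally decodable codes [11]. The comparison of $A$ with $A\cup I_j$ is in the spirit of [12].

**Lemma 4.4.** *For every $p\in(0,1]$,*

$$|\mathcal S|\le m\big(16+\tfrac43dp+64q^3p^{1-q}\big).\tag{6}$$

*Proof.* Put each input in $A$ independently with probability $p$. Whether $j\in\mathcal S$ is rich depends only on $A\setminus I_j$, so it is independent of the event $I_j\subseteq A$. Hence

$$\Pr[j\text{ is not rich}]\le p^{-q}\Pr[j\text{ is not rich and }I_j\subseteq A].$$

For a fixed $A$, group the $j\in\mathcal S$ with $I_j\subseteq A$ by the value of $h(j)\in A$. Within a group, every later index is a partner of every earlier one. So each group has at most $64q^3$ members that are not rich. Summing over $j$, the expected number of bases in $\mathcal S$ that are not rich is at most $p^{-q}\cdot64q^3\,\mathbb E|A|=64q^3p^{1-q}m$. By Lemma 4.3, the expected number of rich bases is at most $16m+\frac43dpm$. $\square$

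**Theorem 4.5.** *For every $\epsilon>0$ there is a $d_0$ with the following property. If $d=\min(k,m)\ge d_0$ and*

$$n>(1+\epsilon)\,\frac{dm\ln\ln d}{\ln d},$$

*then (1) has no spurious valley for any $X\in\mathbb R^{k\times m}$. Moreover, every feasible point is joined to a global minimizer by a continuous feasible path along which $F$ is non-increasing.*

*Proof.* Suppose that there is a spurious valley, and take the reduced local minimizer given by Lemma 4.1. At most $dm/q$ bases lie outside $\mathcal S$. Choose $p=1/\ln d$ and $q=\lfloor\ln d/\ln\ln d\rfloor-3$. For large $d$, we have $q^3p^{1-q}\le(\ln d)^{q+2}\le d/\ln d$. By (6),

$$n\le\frac{dm}q+16m+\frac{66\,dm}{\ln d}=(1+o(1))\frac{dm\ln\ln d}{\ln d},$$

which contradicts the hypothesis when $d_0$ is large.

For the paths, we use the triangulation theorem for functions [13, Chapter 4]. It states that a compact semialgebraic set carrying a continuous semialgebraic real function is homeomorphic to a finite simplicial complex, in such a way that the function is affine on each simplex. Apply it to $F$ on the sublevel set of the starting point, and first descend within a simplex to a vertex.

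Suppose that the current vertex has value $t>\min F$. Its component of $\{F\le t\}$ contains a global minimizer, and hence a vertex of value $\min F$. The part of each simplex with $F\le t$ is convex, and contains a vertex if it is nonempty. So the two vertices are joined by an edge path through vertices of value at most $t$. Follow this path until it first reaches a vertex of value less than $t$, and repeat. The process ends because there are finitely many vertices. $\square$

## 5 Examples

### 5.1 A problem of practical size

The constant in Theorem 3.3 is not optimized, and a simpler cycle system is better in moderate dimension. Take three sets of $a$ vertices. Direct all edges from the first set to the second, from the second to the third, and from the third to the first. Let $\mathcal C$ consist of the $a^3$ directed triangles, and let $o$ be any vertex. At each vertex of a triangle, the opposite edge is private.

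With $a=8$ we have $N=192$ and $|\mathcal C|=512$. Taking $K=5$ in Lemma 3.1 gives arbitrarily poor strict local minima for $k=196$, $m=1{,}000$ and every $n\le2{,}560$. These values of $k$ and $m$ are those of the natural image timing experiment in [2], which used $n=512$. Our inputs are synthetic, but they show that at this problem size, five times as many bases need not remove the poor minima.

The large input $x_*$ is needed only to make the ratio large when $n\ge m$. In that range, the global optimum minimizes $\frac12\|r_i\|^2+\|x_i-r_i\|$ separately for each $i$ [4], so all its residuals have norm at most $1$. Construction 1 has $\|r_{(c,e)}\|^2=(q+1)/2>1$, so its minimum is spurious even for $M=0$.

### 5.2 Bases used by few inputs

The same arguments show how the threshold depends on the number of inputs that share a basis.

**Corollary 5.1.** *Fix an even $q\ge4$. Consider the largest $n$ for which some $X\in\mathbb R^{k\times m}$ has a non-global strict local minimizer with $|I_j|\le q$ for all $j$. As $d\to\infty$, this number is $\Omega(md^{1-2/q})$ and $O(md^{1-1/q})$, with constants depending on $q$.*

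*Proof.* For the lower bound, use Lemma 3.2 with $L=q/2-1$ and the largest $a$ such that $N\le d-3$. Then $a=\Theta(d^{2/q})$. With $K=\lfloor(m-1)/N\rfloor$ we have $K|\mathcal C|\ge ma^L/8$, and Lemma 3.1 applies. For the upper bound, such a minimizer is a spurious valley by itself, so it is reduced by Lemma 4.1. Apply (6) with $p=d^{-1/q}$. $\square$

## 6 Application to alternating optimization

By *exact alternation* we mean any method that repeatedly replaces $S$ or $B$ by a minimizer of (1) with the other matrix fixed, breaking ties arbitrarily. This covers the scheme of [2] when its subproblems are solved exactly, and any version of it with faster exact solvers. We write $F_X$ to show the dependence on the data.

**Theorem 6.1.** *Under the hypotheses of Theorem 3.3, there are a nonempty open set of input matrices $X'$ and a nonempty relatively open set of feasible starting points for which every iterate of exact alternation has objective greater than $\rho\min F_{X'}$. The same holds for $k=196$, $m=1{,}000$ and $1\le n\le2{,}560$.*

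*Proof.* Let $X$ and $\theta^*=(B,S)$ be given by Theorem 3.3 or Section 5.1. Let $\mathcal N_\epsilon$ be the set of feasible points within distance $\epsilon$ of $\theta^*$. Choose $\epsilon$ so that $\theta^*$ is the unique minimizer of $F_X$ on $\mathcal N_\epsilon$. By continuity, we may also assume that $F_{X'}>\rho\min F_{X'}$ on $\mathcal N_\epsilon$ for all $X'$ near $X$.

Each subproblem is convex, so strict local minimality implies that $S$ and $B$ are the unique solutions of the two subproblems at $\theta^*$. Subproblem solutions stay bounded near $(X,\theta^*)$, because the bases are constrained and optimal coefficients have $L_1$ norm at most $\frac12\|X'\|^2$. By compactness, they converge to $S$ and $B$ as the data and the current point converge to $X$ and $\theta^*$. Hence there is a $\delta\in(0,\epsilon)$ such that, for $X'$ near $X$, any single update from $\mathcal N_\delta$ lands in $\mathcal N_\epsilon$.

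Consider the compact shell of feasible points whose distance from $\theta^*$ is between $\delta$ and $\epsilon$. On this shell, $F_X\ge F_X(\theta^*)+3\kappa$ for some $\kappa>0$. Restrict $X'$ further so that $|F_{X'}-F_X|<\kappa$ on $\mathcal N_\epsilon$. Start at any feasible point at distance less than $\delta$ from $\theta^*$ with $F_X<F_X(\theta^*)+\kappa$. Since updates do not increase $F_{X'}$, every iterate has $F_{X'}<F_X(\theta^*)+2\kappa$, and so no iterate lies in the shell. By induction, all iterates lie in $\mathcal N_\delta$. $\square$

## 7 Conclusion

In this paper, we showed that the number of bases needed to remove all spurious valleys from $L_1$ sparse coding is $dm/(\log d)^{1+o(1)}$ in the worst case, where $d=\min(k,m)\to\infty$. This exceeds the number that makes the global problem trivial by a factor of almost $d$. Up to a constant multiple of $dm/\log d$ bases, exact alternation can stay arbitrarily far from the optimal value on open sets of inputs and starting points, however efficiently its subproblems are solved. Our two bounds differ by a factor of order $\log\log d$, which we have not closed. The results also leave open how often random initialization reaches such minima, and Theorem 4.5 does not assert that alternation finds the descent paths it provides.
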